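# The Energy Cost of Privacy in Wireless Federated Learning When the Server Selects the Devices

Claude

*Autonomous unpublished manuscript*

**Abstract**—In wireless federated learning, channel noise can provide client-level privacy without artificial noise. We study how far this goes when the curious server itself selects the at most $r$ of $N$ devices that transmit together. The task is to average bounded $d$-dimensional updates with mean-squared error $\alpha^2$, where $1/N\le\alpha^2\le\min\{1/r,1/400\}$, under $\mu$-Gaussian differential privacy. Devices share no keys and do not collude with the server. Let $g=d/(Nr\mu^2\alpha^2)$. We prove that channel noise alone suffices only if $g=O(1)$, whatever the encoders, energy and number of rounds. Artificial noise that cancels across cohorts reaches the central-model limit $g=\Theta(N/r)$. For $N\alpha^2\le d\le N\mu^2$ and $g$ between these thresholds, we compare the required energy with the non-private optimum. Without feedback, the overhead over all nonlinear encoders is $\Theta(g)$ for $g\le r^{1/3}$, and $\Omega(r^{1/3})$ beyond. For feedback-free protocols that treat bounded coordinates separately, it is $\min\{g,\sqrt r\}$ up to logarithmic factors. With feedback, it is $O(\log g)$.

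## 1 Introduction

Federated learning (FL) trains a model by repeatedly averaging updates computed on edge devices. In a large system, only a cohort of $r$ devices out of $N$ transmits at a time. Over-the-air computation (AirComp) lets the whole cohort use the same subcarrier, so that the server receives the sum of their signals plus noise. This noise can serve as the Gaussian mechanism of differential privacy (DP), at no cost in energy.

Zhang, Guo, Fang and Gong [1] combine this *intrinsic* privacy with random sparsification and device sampling in a scheme called PFELS. They avoid artificial noise because transmitting it consumes energy. Their privacy theorem invokes amplification by subsampling, which permits a signal amplitude larger by a factor of order $N/r$. Amplification, however, requires a sample that the adversary does not know. In PFELS the server draws the sample, and the server is also an adversary.

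In this paper, we ask whether a better intrinsic scheme could recover the accuracy promised by amplification, and how much energy is needed otherwise. Let $\alpha^2$ be the target error and $\mu$ the privacy level, and put

$$\mathcal E_0=\frac{d}{r\alpha^2},\qquad g=\frac{d}{Nr\mu^2\alpha^2}=\frac{\mathcal E_0}{N\mu^2}. \tag{1}$$

We show that $\Theta(\mathcal E_0)$ is the minimum total energy without privacy. For $1/N\le\alpha^2\le\min\{1/r,1/400\}$, and for devices that neither share keys nor collude with the server, our contributions are the following.

- We prove that intrinsic privacy forces $g\le16$, even with nonlinear encoders, adaptive scheduling and unlimited interaction. This is tight up to a constant. The resulting error exceeds that of a trusted curator by a factor of order $N/r$.
- We construct protocols that reach $g=N/(64r)$ by combining sparsification with masks that cancel across cohorts. When $N\alpha^2\le d\le N\mu^2$ and $g\ge2$, their energy is $\tilde O(\mathcal E_0\min\{g,\sqrt r\})$ without feedback and $O(\mathcal E_0\log g)$ with it.
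- We prove that every private feedback-free protocol needs energy $\Omega(\mathcal E_0\min\{g,r^{1/3}\})$. If it treats coordinates separately, it needs $\Omega(\mathcal E_0\min\{g,\sqrt r\})$. Hence feedback can save a factor polynomial in $r$ under privacy, although it saves only a constant factor without privacy.

## 2 Related Work

Privacy from channel noise was studied in [2], [3], and privacy from transmitted noise in [4]. The works [5], [6] combine AirComp with sampling, and the need to keep the sample hidden is well known [5], [9]. Recent analyses sharpen the privacy accounting of particular wireless algorithms [7], [8]. We know of no earlier converse for arbitrary private protocols that accounts for the cohort size.

Correlated noise replaces amplification when the server is trusted [9]. Noise that cancels between devices [10] or over time [11] has been used with untrusted servers. Liao, Chen and Larsson [12] use zero-sum noise within one AirComp slot against an eavesdropper. Our masks follow the same principle. Our feedback scheme adapts Schalkwijk–Kailath refinement [13]. Our modulo scheme builds on Vatedka, Kashyap and Thangaraj [14], who obtain perfect secrecy from band-limited densities. The new ingredient there is a *signed* kernel, which lets the energy vanish with the signal amplitude.

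Converses for non-private over-the-air estimation and optimization appear in [15], [16]. We use the link between Fisher and mutual information from [17], the product structure of interactive local protocols [18], [19], and the variance-drop argument of [21]. A noisy copy of one transmission, correlated with the channel noise, is also used in a converse for private information retrieval [22]. The order of the central-model error is known from fingerprinting [20].

## 3 Preliminaries

**Table 1. Main notation.**

| Notation | Definition |
|---|---|
| $N,\ r,\ d$ | Population, cohort size, dimension |
| $\alpha^2,\ \mu$ | Mean-squared error, privacy level |
| $\mathcal E$ | Total energy of a protocol |
| $\mathcal E_0,\ g$ | The quantities in (1) |
| $\lambda$ | $\max\{1,\ d/(N\mu^2),\ N\alpha^2/d\}$ |
| $\Vert\cdot\Vert_F,\ \Vert\cdot\Vert_*$ | Frobenius and nuclear norms |
| $C$ | An absolute constant, varying between uses |
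| $\tilde O,\ \tilde\Theta$ | Orders up to powers of $\log N$ |

### 3.1 Federated Aggregation

Device $i$ holds $\mathbf x_i\in[-d^{-1/2},d^{-1/2}]^d$, and the server estimates $\bar{\mathbf x}=\frac1N\sum_i\mathbf x_i$. A protocol has *error* $\alpha^2$ if $\mathbb E\|\hat{\mathbf x}-\bar{\mathbf x}\|^2\le\alpha^2$ on every input. This cube lies in the unit ball, so our lower bounds also apply to norm-clipped updates. Section 6 extends the constructions to the ball.

### 3.2 Differential Privacy

Two inputs are *neighbors* if they differ in the vector of one device.

**Definition 1.** A mechanism is *$\mu$-private* if its output laws on any two neighbors have Kullback–Leibler (KL) divergence at most $\mu^2/2$.

The lower bounds assume only this. They therefore cover Gaussian, concentrated and Rényi DP, though not a bare $(\epsilon,\delta)$ guarantee. The constructions satisfy the stronger $\mu$-Gaussian DP ($\mu$-GDP) [23]. A Gaussian mechanism whose whitened sensitivity is at most $\mu$ is $\mu$-GDP. This property survives post-processing and implies Definition 1.

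### 3.3 The van Trees Inequality

**Theorem 1** (van Trees [24]). *Consider a smooth statistical model indexed by $\theta\in[-\frac12,\frac12]^d$, whose Fisher information matrix has trace $\Phi(\theta)$. Under the prior $\prod_j2\cos^2(\pi\theta_j)$, every estimator satisfies*
$$\mathbb E\|\hat\theta-\theta\|^2\ge \frac{d^2}{\sup_\theta\Phi(\theta)+4\pi^2d}.$$

## 4 Model and Privacy Goal

### 4.1 Wireless Communication Model

There are public coins $\omega_0$ and private coins $\omega_1,\dots,\omega_N$, all independent. A protocol uses any finite number of *slots*, each a real channel use. Before slot $t$, the server selects a cohort $\mathcal S^t$ of at most $r$ devices, as a function of $\omega_0$ and the past outputs $y^{<t}$. It receives

$$y^t=\sum_{i\in\mathcal S^t}u_i^t+z^t,\qquad z^t\sim\mathcal N(0,1)\ \text{independent}.$$

Here $u_i^t$ is an arbitrary function of $(\mathbf x_i,\omega_i,\omega_0,y^{<t})$, and $u_i^t=0$ outside the cohort. The *energy* $\mathcal E$ is the supremum over inputs of $\mathbb E\sum_{i,t}(u_i^t)^2$.

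Symbols are measured as received, in units of the noise. With known fading gains in a fixed positive interval, transmit energy is proportional to $\mathcal E$ up to constants.

A protocol is *feedback-free* if neither cohorts nor symbols depend on past outputs. A feedback-free protocol is *separable* if, given $\omega_0$, it consists of $d$ parts with disjoint slots and independent private coins, and part $j$ reads only the $j$th coordinates. The sparsified analog upload of PFELS is separable.

### 4.2 Adversarial Model and Privacy Goal

As in [1], the server is honest but curious. Its view is $\mathcal Y=(\omega_0,y)$, which includes all that it broadcasts. A protocol is $\mu$-private if $\mathcal Y$ is. It is *intrinsically $\mu$-private* if $(\mathcal Y,\omega_1,\dots,\omega_N)$ is $\mu$-private, so that channel noise alone provides the guarantee. The guarantee of PFELS before amplification is of this kind.

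**Assumption 1.** $2\le r\le N$ and $1/N\le\alpha^2\le\min\{1/r,1/400\}$.

Thus the target lies between the sampling error of the population and that of one cohort.

## 5 CMA: Cohort-Masked Aggregation

### 5.1 Proposed Scheme

CMA sparsifies so that each coordinate is sent by only $m$ groups of devices. It hides the sum of each group behind a large mask, and these masks nearly cancel in the total. Set

$$n=\min\{N,\lceil64\lambda/\alpha^2\rceil\},\qquad m=\Big\lceil\frac n{r-1}\Big\rceil,\qquad \beta=\frac{2\sqrt m}{n\alpha},$$

$$\mathbf R=\mathbf I_m+200g\,\big(\mathbf I_m-\tfrac1m\mathbf 1\mathbf 1^{\mathsf T}\big).$$

**Algorithm 1 (CMA).** Arrange the devices around a cycle in a public, uniformly random order. For each coordinate $j=1,\dots,d$:

1. Take the next $n$ devices on the cycle. Split them into consecutive groups $G_1,\dots,G_m$ of size at most $r-1$.
2. Put $a_i=\sqrt d\,x_{ij}\in[-1,1]$ and $S_c=\sum_{i\in G_c}a_i$.
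3. Appoint any device as *masker*. It privately draws $(M_1,\dots,M_m)\sim\mathcal N(0,\mathbf R)$.
4. For each $c$, the cohort formed by $G_c$ and the masker delivers an estimate $\hat T_c$ of $T_c=\beta S_c+M_c$.
5. Clip $\sum_c\hat T_c/(\beta n)$ to $[-1,1]$, and divide by $\sqrt d$ to obtain $\hat x_j$.

A masker that belongs to $G_c$ sends the sum of its two signals. This at most doubles the energy.

### 5.2 Delivering the Masked Sums

**Direct delivery.** Device $i$ sends $\beta a_i$ and the masker sends $M_c$, in one slot. The output is $\hat T_c$.

**Feedback delivery.** Let $L$ be the least integer with $4^L\ge1+200g$, and start with $\hat M_c=0$. For $l=L,\dots,0$, use one slot per group. Device $i$ sends $2^{-l}\beta a_i$, and the masker sends $2^{-l}(M_c-\hat M_c)$. From the output $y_c$ the server forms

$$\hat T_c=2^ly_c+\hat M_c=T_c+2^lz_c.$$

After each stage it broadcasts the new values $\hat M_c=\hat T_c-w_c\sum_{c'}\hat T_{c'}$, where $w_c=|G_c|/n$.

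**Wrapped delivery.** Without feedback, a large mask can be sent cheaply modulo a period. The real-valued sum must then reveal nothing beyond its residue. The next lemma achieves this with energy linear in the amplitude of the data.

**Lemma 1** (Wrapped sum). *Let $v_0\in\mathbb R$ and $|v_1|,\dots,|v_h|\le b$, where $b>0$ is public. Each party $i$, knowing only $v_i$, can independently draw $U_i\in v_i+\mathbb Z$ such that:*

1. *$\mathbb EU_0^2\le C$, and $\mathbb EU_i^2\le Cb$ for $i\ge1$;*
2. *the law of $\sum_{i=0}^hU_i$ depends on the inputs only through $\sum_{i=0}^hv_i$.*

*Proof.* See Appendix A. ∎

Now let $L$ be the least integer with $2^L\ge\beta r+\sqrt{1+200g}$, and let $q=C\sqrt{\log N}$ with $C$ large. For each $l=0,\dots,L$, apply Lemma 1 with fresh coins to

$$v_0=2^{-l}M_c/q,\qquad v_i=2^{-l}\beta a_i/q,\qquad b=2^{-l}\beta/q,$$

and transmit the symbols $qU_i$ in one slot. The output satisfies $y_l\equiv2^{-l}T_c+z_l\pmod q$. Starting from $\tau_{L+1}=0$, the server lets $\tau_l$ be the point of $y_l+q\mathbb Z$ nearest to $2\tau_{l+1}$. It sets $\hat T_c=\tau_0$.

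## 6 Privacy, Error and Energy Analysis

**Theorem 2** (Performance of CMA). *Suppose that Assumption 1 holds and $g\le N/(64r)$. Each protocol below is $\mu$-GDP and has error $\alpha^2$.*

- *(a) If $g\le1/96$, direct delivery without masks is intrinsically $\mu$-private and has $\mathcal E\le12\mathcal E_0$.*
- *(b) Direct delivery has $\mathcal E\le C\lambda\mathcal E_0(1+g)$.*
- *(c) Wrapped delivery has $\mathcal E\le C\lambda\mathcal E_0(\sqrt{r\log N}+\log^2N)$.*
- *(d) Feedback delivery has $\mathcal E\le C\lambda\mathcal E_0\log(2+g)$.*

*The protocols in (a)–(c) are feedback-free and separable.*

*Proof.* The definitions give $n\ge1/\alpha^2\ge r$, $dn\ge N$, $n\ge64gr$ and $m\le3n/r$. Consequently,

$$r\beta^2\le12,\qquad dn\beta^2\le12\mathcal E_0,\qquad dm\le C\lambda\mathcal E_0. \tag{2}$$

Each device contributes to at most $k=\lceil dn/N\rceil\le2dn/N$ coordinates, and

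$$4k\beta^2\le32g\mu^2\,\frac{rm}n\le96g\mu^2. \tag{3}$$

*Privacy.* Fix the public order. In (a), the view is a Gaussian mechanism with unit noise and squared sensitivity at most $4k\beta^2\le\mu^2$.

In (b)–(d), the view can be generated from the masked sums $T_c$ alone. For (c) this follows from Lemma 1. For (d), each output equals $2^{-l}(T_c-\hat M_c)+z_c$, where $\hat M_c$ is computed from earlier outputs. Every diagonal entry of $\mathbf R^{-1}$ is at most $1/(200g)+1/m$. By (3), the masked sums form a Gaussian mechanism with squared whitened sensitivity at most

$$4k\beta^2\Big(\frac1{200g}+\frac1m\Big)\le\frac{96}{200}\mu^2+\frac{32gr}n\mu^2\le\mu^2.$$

*Error.* Direct and feedback delivery give $\hat T_c=T_c+z_c$ with independent standard Gaussian $z_c$. Wrapped delivery does too, provided that $2^{-L}|T_c|<q/4$ and all $|z_l|<q/8$. Indeed, $|2z_{l+1}-z_l|<q/2$ then gives $\tau_l=2^{-l}T_c+z_l$ by downward induction.

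We have $L=O(\log N)$ and $2^{-L}|T_c|\le1+|M_c|/\sqrt{1+200g}$. A Gaussian tail bound and a union bound show that a given coordinate fails with probability at most $1/(16N)$. Because of clipping, failures add at most $\alpha^2/4$ to its squared error, before division by $\sqrt d$.

The sampling error is zero if $n=N$, and at most $1/n\le\alpha^2/64$ otherwise. Since $\mathbf 1^{\mathsf T}\mathbf R\mathbf 1=m$, masks and channel noise add at most $2m/(\beta n)^2=\alpha^2/2$. The total is less than $\alpha^2$.

*Energy.* Part (a) follows from (2). For the other parts, it suffices by (2) to bound the energy of one masked sum.

In (b), this is at most $r\beta^2+1+200g$. In (c), it is at most

$$C\sum_{l=0}^L\big(rq2^{-l}\beta+q^2\big)\le C\big(q\sqrt r+q^2(L+1)\big).$$

In (d), the data signals cost at most $\frac43r\beta^2$ in all, and the masker spends at most 1 in stage $L$. In stage $l<L$, with $z$ denoting the noises of the previous stage,

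$$M_c-\hat M_c=-\beta\Big(S_c-w_c\sum_{c'}S_{c'}\Big)+w_c\sum_{c'}M_{c'}-2^{l+1}\Big(z_c-w_c\sum_{c'}z_{c'}\Big).$$

The group $G_c$ is a uniformly random subset of the $n$ chosen devices, so the first term has second moment at most $r\beta^2\le12$. Since $w_c^2m\le3$, the other two have second moments at most $3$ and $4^{l+2}$. After scaling by $2^{-l}$, each stage costs $O(1)$. ∎

**Remark** (Unit ball). There are an absolute constant $K_0$ and a $d\times2d$ matrix $\mathbf U$ with orthonormal rows such that every $\|\mathbf x\|\le1$ equals $K_0\mathbf U\mathbf x'$ for some $\|\mathbf x'\|_\infty\le(2d)^{-1/2}$ [25]. Run CMA on the vectors $\mathbf x_i'$ with accuracy $\alpha/K_0$. The proof needs $\alpha^2\ge1/N$ only up to a constant factor. Hence Theorem 2, apart from separability, holds on the unit ball with other constants.

## 7 Lower Bounds on Error and Energy

For $\theta\in[-\frac12,\frac12]^d$, let the variables $\sqrt d\,x_{ij}\in\{\pm1\}$ be independent with means $\theta_j$. The score $\xi_i$ of device $i$ has coordinates

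$$\xi_{ij}=\frac{\sqrt d\,x_{ij}-\theta_j}{1-\theta_j^2}.$$

These are independent and centered, with $|\xi_{ij}|\le2$ and variance at most $4/3$. The law of $\mathcal Y$ is a finite mixture with positive weights that are polynomial in $\theta$. Its Fisher information has trace

$$\Phi(\theta)=\mathbb E\Big\|\sum_i\mathbb E[\xi_i\mid\mathcal Y]\Big\|^2.$$

**Lemma 2** (Information and error).

- *(a) For every random variable $V$, $\ \mathbb E\|\mathbb E[\xi_i\mid V]\|^2\le4I(\mathbf x_i;V)$.*
- *(b) A $\mu$-private protocol has $\mathbb E\|\mathbb E[\xi_i\mid\mathcal Y]\|^2\le2\mu^2$.*
- *(c) Under Assumption 1, a protocol with error $\alpha^2$ has $\sup_\theta\Phi(\theta)\ge r\mathcal E_0/8$.*

*Proof.* (a) Each $\xi_{ij}$ ranges over an interval of length at most $8/3$, so Hoeffding's lemma gives $\mathbb Ee^{\langle v,\xi_i\rangle}\le e^{\|v\|^2}$. By the Donsker–Varadhan inequality,
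$$\langle v,\mathbb E[\xi_i\mid V]\rangle-\|v\|^2\le D(P_{\mathbf x_i\mid V}\|P_{\mathbf x_i}).$$
Take $v=\frac12\mathbb E[\xi_i\mid V]$ and average over $V$.

(b) Convexity of the KL divergence gives $I(\mathbf x_i;\mathcal Y)\le\mu^2/2$. Apply (a).

(c) The estimator $\hat\theta=\sqrt d\,\hat{\mathbf x}$ has risk at most $2d\alpha^2+2d/N\le4d\alpha^2$. Theorem 1 gives $\sup\Phi\ge d/(4\alpha^2)-4\pi^2d\ge d/(8\alpha^2)$. ∎

### 7.1 Arbitrary Protocols

**Theorem 3** (Limit of intrinsic privacy). *Under Assumption 1, every protocol with error $\alpha^2$ has $\mathcal E\ge\mathcal E_0/16$. If it is $\mu$-private, then $g\le16N/r$. If it is intrinsically $\mu$-private, then $g\le16$.*

*Proof.* Pad each cohort to size $r$ with silent devices. Split $z^t$ into independent shares $z_i^t\sim\mathcal N(0,1/r)$, one for each $i\in\mathcal S^t$. Let $\mathcal V$ consist of $\omega_0$ and all the values $u_i^t+z_i^t$. It determines $\mathcal Y$.

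Reveal these values one at a time, in slot order. Given the earlier ones, the likelihood of the next involves the state $(\mathbf x_i,\omega_i)$ of one known device only. The posterior of the states therefore remains a product, and each step changes one factor. The martingales $\mathbb E[\xi_i\mid\cdot\,]$ start at zero and never move at the same step, so they are orthogonal. Hence

$$\Phi\le\sum_i\mathbb E\|\mathbb E[\xi_i\mid\mathcal V]\|^2\le4\sum_iI(\mathbf x_i;\mathcal V).$$

Let $\tilde u_i^t$ be any encoder for device $i$ that ignores $\mathbf x_i$. Condition on all coins and all other inputs, which can only increase $I(\mathbf x_i;\mathcal V)$. Compare with the law of $\mathcal V$ when device $i$ uses $\tilde u_i^t$. The chain rule for KL divergence gives $I(\mathbf x_i;\mathcal V)\le\frac r2\mathbb E\sum_t(u_i^t-\tilde u_i^t)^2$. Thus

$$\Phi\le2r\sum_i\mathbb E\sum_t(u_i^t-\tilde u_i^t)^2. \tag{4}$$

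Taking $\tilde u_i^t=0$ yields $\Phi\le2r\mathcal E$.

Next let $\tilde u_i^t$ be the symbol that device $i$ would send on input $\mathbf 0$. On any fixed input, $\frac12\mathbb E\sum_t(u_i^t-\tilde u_i^t)^2$ is the KL divergence between the laws of all coins and outputs on two neighbors. Intrinsic privacy and (4) therefore give $\Phi\le2rN\mu^2$.

Finally, ordinary privacy gives $\Phi\le2N^2\mu^2$ by Lemma 2(b). All three claims follow from Lemma 2(c). ∎

### 7.2 Feedback-Free Protocols

Fix $\theta$ and condition on $\omega_0$. Let $P_i$ be the set of slots in which device $i$ is scheduled. Write $u_i,Z_i,Y_i\in\mathbb R^{P_i}$ for its signal, the noise and the output on these slots, and $Z$ for the whole noise vector. The pairs $(\xi_i,u_i)$ are independent of each other and of $Z$. Define

$$E_i=\mathbb E\|u_i\|^2,\qquad J_i=\sum_{t\in P_i}\sum_{i'}\mathbb E(u_{i'}^t)^2,\qquad \nu_i=\mathbb E\|\mathbb E[\xi_i\mid y]\|^2.$$

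Each slot lies in at most $r$ of the sets $P_i$. Together with Lemma 2(b), this gives

$$\mathbb E_{\omega_0}\sum_iE_i\le\mathcal E,\qquad \mathbb E_{\omega_0}\sum_iJ_i\le r\mathcal E,\qquad \mathbb E_{\omega_0}\sum_i\nu_i\le2N\mu^2. \tag{5}$$

A *proxy* for device $i$ is a square-integrable function $\psi_i$ of $(\xi_i,u_i,Z_i)$ and fresh randomness, such that $\mathbb E[\psi_i\mid y]=\mathbb E[\xi_i\mid y]$. Its *cost* is

$$\operatorname{cost}(\psi_i)=\mathbb E\|\psi_i\|^2+r\,\mathbb E\|\mathbb E[\psi_i\mid Z]\|^2.$$

**Lemma 3** (Reduction to one device). *For any proxies, $\mathbb E\|\sum_i\mathbb E[\xi_i\mid y]\|^2\le\sum_i\operatorname{cost}(\psi_i)$.*

*Proof.* The left side is at most $\mathbb E\|\sum_i\psi_i\|^2$. Put $h_i=\mathbb E[\psi_i\mid Z]$, which is a centered function of $Z_i$. The proxies are independent given $Z$, so

$$\mathbb E\Big\|\sum_i\psi_i\Big\|^2=\sum_i\mathbb E\|\psi_i-h_i\|^2+\mathbb E\Big\|\sum_ih_i\Big\|^2.$$

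Expand each $h_i$ in the Hermite basis of $Z$. A nonconstant basis element involves some slot, so it occurs in at most $r$ of the $h_i$. Cauchy–Schwarz gives $\mathbb E\|\sum_ih_i\|^2\le r\sum_i\mathbb E\|h_i\|^2$. ∎

Privacy enters only through the next lemma. It says that correlation between the data and the signal must either be small or be covered by energy in the same slots.

**Lemma 4** (Signal correlation). *The matrix $A_i=\mathbb E[\xi_iu_i^{\mathsf T}]$ can be written as $A_i'+A_i''$, where $\|A_i'\|_F^2\le\nu_i$ and $\|A_i''\|_*\le\sqrt{\nu_iJ_i}$.*

*Proof.* By independence, $A_i=\mathbb E[\xi_iY_i^{\mathsf T}]$ and $\operatorname{Cov}(Y_i)=I+\Sigma$, where $\Sigma\succeq0$ and $\operatorname{tr}\Sigma\le J_i$. Set $A_i'=A_i(I+\Sigma)^{-1/2}$. Bessel's inequality, applied to $\mathbb E[\xi_i\mid y]$ and the centered, whitened coordinates of $Y_i$, gives $\|A_i'\|_F^2\le\nu_i$.

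The remainder is $A_i''=A_i'\big((I+\Sigma)^{1/2}-I\big)$. Now use $\|FG\|_*\le\|F\|_F\|G\|_F$ and $(\sqrt{1+s}-1)^2\le s$. ∎

A nonlinear encoder can carry information even when $A_i=0$, as wrapped delivery does. The next lemma controls all such encoders.

**Lemma 5** (General proxy). *Device $i$ has a proxy of cost at most*
$$2r\nu_i+4\sqrt{r\nu_iJ_i}+10r^{2/3}E_i.$$

*Proof.* Let $\sigma\ge1$, and let $W$ be a fresh standard Gaussian vector. Define

$$\Gamma=\frac{Z_i}{\sqrt\sigma}+\sqrt{1-\frac1\sigma}\,W,\qquad V=u_i+\frac{\Gamma}{\sqrt\sigma},\qquad \hat\xi=\mathbb E[\xi_i\mid V].$$

The vector $\Gamma$ is standard Gaussian and independent of $Z_i-\Gamma/\sqrt\sigma$. Thus $y$ is a function of $V$ and of variables independent of $(\xi_i,V)$. It follows that $\mathbb E[\hat\xi\mid y]=\mathbb E[\xi_i\mid y]$. Also $I(\mathbf x_i;V)\le\sigma E_i/2$, so Lemma 2(a) gives

$$\mathbb E\|\hat\xi\|^2\le2\sigma E_i. \tag{6}$$

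We obtain $\mathbb E[\hat\xi\mid Z]$ by conditioning $\mathbb E[\hat\xi\mid\Gamma]$ on $Z_i$. This multiplies the Hermite component of degree $p$ by $\sigma^{-p/2}$. Therefore

$$\mathbb E[\hat\xi\mid Z]=BZ_i+h,\qquad \mathbb E\|h\|^2\le\sigma^{-2}\cdot2\sigma E_i=2E_i/\sigma, \tag{7}$$

where $h$ contains only degrees at least two. The linear coefficient is

$$B=\sigma^{-1/2}\,\mathbb E[\hat\xi\,\Gamma^{\mathsf T}]=\mathbb E[\hat\xi(V-u_i)^{\mathsf T}]=A_i-\mathbb E[\hat\xi u_i^{\mathsf T}].$$

By (6), $\|\mathbb E[\hat\xi u_i^{\mathsf T}]\|_*\le\mathbb E[\|\hat\xi\|\|u_i\|]\le\sqrt{2\sigma}E_i$. Lemma 4 now gives $B=A_i'+D$, where

$$\|D\|_*\le\rho:=\sqrt{\nu_iJ_i}+\sqrt{2\sigma}\,E_i.$$

Let $Q$ project onto the left singular vectors of $D$ whose singular values exceed $r^{-1/2}$. Then $\operatorname{rank}Q\le\sqrt r\rho$ and $\|(I-Q)D\|_F^2\le\rho/\sqrt r$. Take

$$\psi_i=Q\xi_i+(I-Q)\hat\xi.$$

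This is a proxy, and $\mathbb E[Q\xi_i\mid Z]=0$. By (6) and (7),

$$\mathbb E\|\psi_i\|^2\le\tfrac43\sqrt r\rho+2\sigma E_i,\qquad \mathbb E\|\mathbb E[\psi_i\mid Z]\|^2\le2\nu_i+\frac{2\rho}{\sqrt r}+\frac{2E_i}\sigma.$$

The cost is at most $2r\nu_i+4\sqrt r\rho+2(\sigma+r/\sigma)E_i$. Choose $\sigma=r^{1/3}$. ∎

**Lemma 6** (Scalar proxy). *If $d=1$, device $i$ has a proxy of cost at most*
$$C\big(r\nu_i+\sqrt{r\nu_iJ_i}+\sqrt r\,E_i\big).$$

*Proof.* See Appendix B. ∎

**Theorem 4** (Energy without feedback). *Under Assumption 1, every feedback-free $\mu$-private protocol with error $\alpha^2$ satisfies*
$$\mathcal E\ge C^{-1}\mathcal E_0\min\{g,r^{1/3}\}.$$
*If the protocol is separable, then $\mathcal E\ge C^{-1}\mathcal E_0\min\{g,\sqrt r\}$.*

*Proof.* Combine Lemmas 3 and 5, and average over $\omega_0$. Cauchy–Schwarz and (5) give, for every $\theta$,

$$\Phi(\theta)\le4rN\mu^2+6r\sqrt{N\mu^2\mathcal E}+10r^{2/3}\mathcal E. \tag{8}$$

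By Lemma 2(c) and $N\mu^2=\mathcal E_0/g$,

$$\frac18\le\frac4g+6\sqrt{\frac{\mathcal E}{g\mathcal E_0}}+\frac{10\,\mathcal E}{r^{1/3}\mathcal E_0}.$$

If $g\ge64$, one of the last two terms is at least $1/32$, which proves the first claim. If $g<64$, the claim follows from Theorem 3.

For a separable protocol, the $d$ parts are independent given $\theta$ and $\omega_0$. The Fisher trace and the quantities $E_i,J_i,\nu_i$ are then sums over the parts. Apply Lemmas 3 and 6 to each part, and use Cauchy–Schwarz over devices and parts. This gives (8) with other constants and with $\sqrt r$ in place of $r^{2/3}$. Conclude as before. ∎

The three terms of (8) correspond to the three feedback-free versions of CMA. The first is what channel noise provides. The second is what direct masking adds. The third bounds what nonlinear modulation can add.

### 7.3 Consequences

Theorems 2–4 combine as follows.

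**Corollary 1** (Energy overhead). *Suppose that Assumption 1 holds, $N\alpha^2\le d\le N\mu^2$ and $16<g\le N/(64r)$. The minimum energy of a $\mu$-GDP protocol with error $\alpha^2$ is as in Table 2.*

**Table 2. Minimum energy divided by $\mathcal E_0$.**

| Protocol class | Overhead |
|---|---|
| Intrinsically private, with any interaction | No protocol exists |
| Feedback-free, $g\le r^{1/3}$ | $\Theta(g)$ |
| Feedback-free, $g>r^{1/3}$ | Between $\Omega(r^{1/3})$ and $\tilde O(\min\{g,\sqrt r\})$ |
| Feedback-free and separable | $\tilde\Theta(\min\{g,\sqrt r\})$ |
| With feedback | Between $\Omega(1)$ and $O(\log g)$ |

For example, take $\mu=1$, $N=r^2$, $d=r^{3/2}$ and $\alpha^2=1/N$, with $r$ large. The average energy per device is $\Theta(\sqrt r)$ without privacy, and $\tilde\Theta(\sqrt r)$ with privacy and feedback. Every private feedback-free protocol needs $\Omega(r^{5/6})$, and the best separable one needs $\tilde\Theta(r)$.

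The limit on intrinsic privacy also applies to complete training algorithms.

**Corollary 2** (Training). *Let $2\le r\le N$, $N\ge400$ and $d>16r\mu^2$. Consider any FL algorithm on this channel whose whole run is intrinsically $\mu$-private, and let $\hat{\mathbf w}$ be its output. Over convex, 1-smooth losses that satisfy Assumptions 1–5 of [1] with absolute constants,*
$$\sup\ \mathbb E\|\nabla f(\hat{\mathbf w})\|^2\ge\min\Big\{\frac1{400},\ \frac{d}{16Nr\mu^2}\Big\}.$$

*Proof.* Let $H(\mathbf w)=\|\mathbf w\|^2/2$ for $\|\mathbf w\|\le1$, and $H(\mathbf w)=\|\mathbf w\|-1/2$ otherwise. Give device $i$ the loss $f_i(\mathbf w)=H(\mathbf w)-\langle\mathbf x_i,\mathbf w\rangle$, with exact gradients, and let $f$ be the average loss. Gradients have norm at most 2, $f\ge-1/2$, and $\frac1N\sum_i\|\nabla f_i\|^2\le\|\nabla f\|^2+1$.

The estimate $\hat{\mathbf x}=\nabla H(\hat{\mathbf w})$ satisfies $\hat{\mathbf x}-\bar{\mathbf x}=\nabla f(\hat{\mathbf w})$. If the claim failed, it would have error $\alpha^2$ for some $\alpha^2\in[1/N,1/400]$ with $g>16$. This contradicts Theorem 3, whose proof does not use $\alpha^2\le1/r$. ∎

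No choice of compression, local steps or power control avoids this bound.

## 8 Conclusion

When the server selects the cohorts, intrinsic privacy stops at an error of order $d/(Nr\mu^2)$ in the accuracy range studied here. Masks that cancel across cohorts recover the missing factor $N/r$. For $N\alpha^2\le d\le N\mu^2$, their energy overhead is polynomial without feedback and at most logarithmic with it.

Two gaps remain. For non-separable feedback-free protocols, we have not determined where between $r^{1/3}$ and $\sqrt r$ the overhead saturates. Outside $N\alpha^2\le d\le N\mu^2$, our masked constructions lose a factor $\lambda$ that the lower bounds do not match. We have also not optimized constants or treated devices that collude with the server.

## Appendix A: Proof of Lemma 1

Write $\hat\phi(\zeta)=\int\phi(t)e^{2\pi\mathrm i\zeta t}\,dt$. We use two fixed even functions.

Let $p_0$ be the probability density proportional to $(\sin(\pi t/8)/t)^4$, and let $p=p_0*p_0$. Then $\hat p$ vanishes outside $(-\frac14,\frac14)$. The convolution averages out the zeros of $p_0$, so $p(t)$ is within constant factors of $(1+t^4)^{-1}$ for all $t$.

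Let $\hat\kappa$ be smooth and even, equal to 1 on $[-\frac14,\frac14]$ and to 0 outside $(-\frac34,\frac34)$, with $\sum_{j\in\mathbb Z}\hat\kappa(\zeta+j)=1$. Then $\kappa$ is a real Schwartz function with $\kappa(0)=1$, with $\kappa(j)=0$ for integers $j\ne0$, and with $\int t^2\kappa(t)\,dt=0$. By the mean value theorem, there is a constant $C_0\ge1$ such that

$$\kappa(v+j)\ge-C_0|v|\,p(v+j)\qquad(|v|\le1,\ j\in\mathbb Z).$$

Put $\eta=\min\{1,C_0b\}$ and $\phi=(1-\eta)\kappa+\eta p$. Although $\phi$ may take negative values, it is nonnegative on $v+\mathbb Z$ whenever $|v|\le b$. Define

$$\Pr[U_0=v_0+j]=p(v_0+j),\qquad \Pr[U_i=v_i+j]=\phi(v_i+j)\quad(i\ge1).$$

For $F\in\{p,\phi\}$, Poisson summation gives

$$\sum_jF(v+j)\,e^{2\pi\mathrm i\zeta(v+j)}=\sum_j\hat F(\zeta-j)\,e^{2\pi\mathrm ijv}. \tag{9}$$

At $\zeta=0$ the right side is 1, so these are probability laws. Poisson summation also applies to $t^2F(t)$, which is $O(t^{-2})$ and has its transform supported in $[-\frac34,\frac34]$. It gives $\mathbb EU_0^2=\int t^2p$ and $\mathbb EU_i^2=\eta\int t^2p$. This proves the first claim.

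By (9), the characteristic function of $U_0$ vanishes unless $\zeta=j+\zeta'$ with $j\in\mathbb Z$ and $|\zeta'|<\frac14$. At such a point, only the term $j$ survives on the right of (9), for both $p$ and $\phi$. The characteristic function of $\sum_iU_i$ there equals

$$\hat p(\zeta')\,\hat\phi(\zeta')^h\exp\Big(2\pi\mathrm ij\sum_{i=0}^hv_i\Big),$$

and it is zero elsewhere. This proves the second claim. ∎

## Appendix B: Proof of Lemma 6

Drop the index $i$, so that $Z$ now denotes the noise on the device's own slots. Put $\rho=E+\sqrt{\nu J}$. If $\rho\ge1/(2\sqrt r)$, the proxy $\psi=\xi$ has cost at most $4/3\le3\sqrt r\rho$, as required.

Otherwise $E<1/2$. Let $\chi=\mathbf 1\{\|u\|\le1\}$, so that $\mathbb E\chi\ge1-E\ge1/2$. Let $(\xi',u',\chi')$ be an independent copy of $(\xi,u,\chi)$, and let $\mathbb E'$ average over this copy only. With $\Lambda_w(z)=\exp(\langle w,z\rangle-\|w\|^2/2)$, define

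$$\psi=\xi(1-\chi)+\frac{\chi}{\mathbb E\chi}\,\mathbb E'\big[\xi'\chi'\Lambda_{u'-u}(Z)\big]. \tag{10}$$

Weighting by $\Lambda_{u'-u}(Z)$ shifts the law of $Z$ by $u'-u$. Hence $\mathbb E[\psi F(u+Z)]=\mathbb E[\xi F(u+Z)]$ for every bounded $F$. The output $y$ is a function of $u+Z$ and of variables independent of $(\xi,u,Z)$, so $\mathbb E[\psi\mid y]=\mathbb E[\xi\mid y]$.

The first term of (10) is independent of $Z$. Its second moment is at most $4E$, and its mean is at most $2E$ in absolute value.

For the second term, note that $\mathbb E[\Lambda_w(Z)\Lambda_{w'}(Z)]=e^{\langle w,w'\rangle}$. Thus the map $w\mapsto\Lambda_w\in L^2$ and its first two derivatives are bounded by an absolute constant on $\|w\|\le2$, in every dimension. Expand $\Lambda_{u'-u}$ around $-u$. Since $\mathbb E\xi=0$ and $|\xi|\le2$, the constant term, linear term and remainder are controlled by

$$|\mathbb E[\xi\chi]|\le2E,\qquad \|\mathbb E[\xi\chi u]\|\le\|A\|+2E,\qquad \mathbb E[|\xi|\,\|u\|^2]\le2E.$$

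Here $A$ is a row vector, so Lemma 4 gives $\|A\|\le\sqrt\nu+\sqrt{\nu J}$. The second term of (10) therefore has $L^2$ norm at most $C(\sqrt\nu+\rho)$. So $\psi$ is a proxy, and since $\rho<1/(2\sqrt r)$,

$$\operatorname{cost}(\psi)\le C(E+r\nu+r\rho^2)\le C(r\nu+\sqrt r\rho).\qquad∎$$
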